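# Sharp Limits on the Size of Semismooth Newton Systems for Gaussian Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Lee and Won compute the ACCORD estimate of a partial correlation network by a semismooth Newton method. Their guarantees require the active columns of each row to be linearly independent, and the cost of a Newton step depends on how many such columns there are. We determine how far these properties can be guaranteed without any assumption on the graph. The setting is $n$ Gaussian observations of $p$ variables with variances at most one, where $n\to\infty$ and $n^{1+c}\le p\le e^{o(n)}$.

The rank condition has a sharp worst-case threshold at the penalty level $\lambda_c=[\log^2p\,\log(p/n)/(2n^3)]^{1/4}$. If $\lambda/\lambda_c$ tends to a limit above one, the condition holds in all rows with high probability, however dense the graph. If the limit is below one, it fails in polynomially many rows of a star graph. For $\lambda_c\ll\lambda\ll1$ we also find the worst-case order of the Newton systems, with the exact constant when $n\lambda^4\le p^{o(1)}$. At the customary level $\lambda\asymp\sqrt{\log p/n}$, all but a vanishing fraction of the star's rows have true degree one and a Newton system of dimension $n-\Theta(\sqrt{n\log p})$ at the solution.

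## 1 Introduction

In a partial correlation network, two variables are joined when they remain correlated after adjusting for all the others. The edges are the nonzero off-diagonal entries of the inverse covariance matrix. Omics studies seek such networks from hundreds of observations of hundreds of thousands of variables, so the cost of computation largely decides which estimators are usable.

Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows and columns $x_1,\dots,x_p$, and put $S=X^TX/n$. The ACCORD estimator [11] was designed for this scale. In the form studied by Kim, Lee and Won [10], its $i$-th row solves

$$\min_{\omega\in\mathbb R^p,\ \omega_i>0}\ \tfrac12\omega^TS\omega-\log\omega_i+\lambda\|\omega_{-i}\|_1. \tag{1}$$

For a single regression, this objective goes back to [15].

The method of [10] applies Newton steps to the optimality conditions of (1). Near the solution, a step solves a linear system of dimension $K_i+1$, where $K_i$ is the number of nonzero off-diagonal entries of the minimizer. The convergence results [10, Corollary 3.5 and Theorem 3.8] assume strict complementarity and full rank of the corresponding $K_i+1$ columns of $X$. When a rank test fails, the algorithm takes proximal gradient steps instead.

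That paper links the rank condition to sparsity of the graph [10, Section 4.2] and expects small systems in sparse problems [10, Remark 3.6]. Known bounds on the support of the lasso point the same way, since they rest on sparsity or on eigenvalue conditions [5, 6, 7]. Without such conditions the standard bound is $K_i\le n$ [17], which does not imply the rank condition.

This paper finds the worst case of $K_i$ over Gaussian models. Let $\mathcal C_p$ be the set of positive definite matrices with diagonal entries at most one. Some normalization is needed, because rescaling $X$ is equivalent to rescaling $\lambda$. All asymptotic statements assume, for a fixed $c>0$, that

$$n\to\infty,\qquad p\ge n^{1+c},\qquad \log p=o(n). \tag{2}$$

Define

$$\gamma=\sqrt{\frac{2\log(p/n)}{n}},\qquad R=\frac{\gamma}{2\lambda^2},\qquad \lambda_c=\left(\frac{\log^2p\,\log(p/n)}{2n^3}\right)^{1/4}, \tag{3}$$

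so that $n/R=(\lambda/\lambda_c)^2\log p$. We show that $\lambda_c$ is the threshold above which the rank condition holds throughout $\mathcal C_p$. For $\lambda_c\ll\lambda\ll1$, we show that the worst case of $K_i/(n-K_i)$ is of order $R$, and that it equals $(1+o(1))R$ when $n\lambda^4\le p^{o(1)}$.

The argument has two parts. First, we compare the laws of the estimator at consecutive sample sizes and obtain upper bounds for every covariance. Second, we construct one star graph, independent of $\lambda$, that attains these bounds. Sparsity of the graph is thus unnecessary for the rank condition above $\lambda_c$ and insufficient below it. We then draw the consequences for the Newton method. All proofs are in the Appendix.

## 2 Upper bounds for arbitrary graphs

We write $\|\omega\|_A=(\omega^TA\omega)^{1/2}$, and $\omega_{-I}$ for $\omega$ with the coordinates in $I$ set to zero. The penalty $\lambda=\lambda_n>0$ is deterministic. The abbreviation w.h.p. means with probability tending to one. All $o(1)$ terms are deterministic.

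### 2.1 Rank condition as a degree bound

With residual $r=X\omega$, the Karush–Kuhn–Tucker (KKT) conditions of (1) are $x_i^Tr=n/\omega_i$ and, for $j\ne i$,

$$x_j^Tr=-n\lambda\operatorname{sign}(\omega_j)\ \text{ if }\omega_j\ne0,\qquad |x_j^Tr|\le n\lambda\ \text{ if }\omega_j=0. \tag{4}$$

**Proposition 2.1.** *Let $\Sigma$ be positive definite. Almost surely, (1) has a unique minimizer $\hat\omega$, the inequalities in (4) are strict, $K_i\le n$, and*

$$\|\hat\omega\|_S^2+\lambda\|\hat\omega_{-i}\|_1=1. \tag{5}$$

Strict complementarity is therefore automatic, and the active set of [10] at the solution is the support of $\hat\omega$. Any $n$ columns of $X$ are almost surely linearly independent. Hence the hypotheses of [10, Theorem 3.8] hold in row $i$ exactly when $K_i<n$. We call the row *saturated* if $K_i=n$.

### 2.2 Adding one observation

Fix $n,\lambda,\Sigma$ and $i$. For $N\ge1$, let $P_N$ be the law of the minimizer when $X$ has $N$ rows and $S$ is still defined as $X^TX/n$. Let $E_N$ be the corresponding expectation. Regard

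$$K(\omega)=\|\omega_{-i}\|_0,\qquad T(\omega)=\frac{\sqrt{n(1-\lambda\|\omega_{-i}\|_1)}}{\|\omega\|_\Sigma}$$

as functions of $\omega$ alone.

**Lemma 2.2.** *There are constants $\kappa_N\in[\sqrt N,\sqrt{N+1}]$ such that, for every positive definite $\Sigma$ and every Borel set $B$,*

$$E_{N+1}[(N-K)\mathbf 1_B]\ \le\ \kappa_N E_N[T\mathbf 1_B]\ \le\ E_{N+1}[(N+1-K)\mathbf 1_B]. \tag{6}$$

This resembles the recursion for Poisson probabilities. It forces $n-K_i$ to be close to

$$\mu_i=\sqrt n\,T(\hat\omega)=n\,\|\hat\omega\|_S/\|\hat\omega\|_\Sigma .$$

**Corollary 2.3.** *For $n$ observations, any real $\nu\ge1$ and any integer $t\ge1$,*

$$P(K_i=n,\ \mu_i\ge\nu)\le e^2\sqrt\nu\,e^{-\nu}, \tag{7}$$

$$P(n-K_i\le\nu-2t,\ \mu_i\ge\nu)\le e^{-t^2/\nu},\qquad P(n-K_i\ge\nu+2t,\ \mu_i\le\nu)\le e^{-t^2/(\nu+t)}. \tag{8}$$

### 2.3 Bounds for every covariance

To bound $\mu_i$ from below, we compare the sample and population norms. In the next two statements, $m\to\infty$ is a sequence of integers with $m\log p=o(n)$, and $\gamma_m=\sqrt{2\log(p/m)/n}$. In particular, $\gamma_m\sqrt m\to0$.

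**Lemma 2.4.** *Under (2) there is $\gamma'=(1+o(1))\gamma_m$ with the following property. For every $\Sigma\in\mathcal C_p$, with probability at least $1-4/p$, all $\omega\in\mathbb R^p$ and all index sets with $|I|\le2$ satisfy*

$$\|\omega\|_S\ge(1-\gamma'\sqrt m)\|\omega\|_\Sigma-\gamma'\sqrt{\|\omega_{-I}\|_1^2-\|\omega_{-I}\|_\Sigma^2}. \tag{9}$$

The term subtracted under the square root is what produces the sharp constant.

**Proposition 2.5.** *Under (2), for any sequence $\Sigma\in\mathcal C_p$, w.h.p.*

$$\max_i\frac n{\mu_i}\le1+(1+o(1))\,\gamma_m\Big(\frac1{2\lambda^2}+2\sqrt m\Big).$$

**Theorem 2.6.** *Assume (2), and let $\Sigma\in\mathcal C_p$ be any sequence.*

1. *Suppose $\lambda/\lambda_c\to\alpha\in[0,\infty]$. If $\alpha>1$, then w.h.p. no row is saturated. If $\alpha\le1$, then w.h.p. at most $p^{1-\alpha^2+o(1)}$ rows are saturated.*
2. *Suppose $\lambda\to0$ and $\lambda/\lambda_c\to\infty$. Then w.h.p. $\max_iK_i/(n-K_i)=O(R)$. If also $\log(1+n\lambda^4)=o(\log p)$, then w.h.p.*

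$$\max_i\frac{K_i}{n-K_i}\le(1+o(1))R.$$

## 3 Attaining the bounds with a star

### 3.1 A star with two kinds of leaves

**Definition 3.1 (Two-level star).** Let $Z_0,\dots,Z_{p-1}$ be independent standard normal variables, $q=\lfloor p/\log p\rfloor$, and $0<\delta\le1$. The two-level star has the following variables:

- the *center* $Z_0/2$;
- the *loud leaves* $(Z_0+Z_j)/\sqrt2$ for $1\le j\le q$;
- the *quiet leaves* $(Z_0+\delta Z_j)/2$ for $q<j<p$.

The leaves are independent given the center, so the partial correlation graph is a star. All variances lie in $[1/4,1]$. Because the center has small variance, it is expensive to use under the $\ell_1$ penalty. We will see that the row of a quiet leaf averages many loud leaves instead.

Let $f\in\mathbb R^n$ and $g_1,\dots,g_q\in\mathbb R^n$ collect the observations of $Z_0$ and $Z_1,\dots,Z_q$. For a given quiet leaf, let $\varepsilon$ collect the observations of its $Z_j$. In this section $x_j=(f+g_j)/\sqrt2$, $j\le q$, denotes a loud column.

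**Lemma 3.2.** *Under (2) there are a constant $C$ and a sequence $\theta\to0$ with $\theta\ge\gamma$ such that, w.h.p., the following hold for every quiet leaf:*

- *(G1) $\max_jg_j^Tu\ge(1-\theta)\gamma\sqrt n\,\|u\|$ for all $u\in\mathbb R^n$;*
- *(G2) $1-C\gamma\le\|af+b\varepsilon\|/\sqrt{n(a^2+b^2)}\le1+C\gamma$ for all $(a,b)\ne0$;*
- *(G3) $(1-\theta)\|z\|\le\|z-\sum_j\beta_jg_j\|+\gamma\sqrt n\,\|\beta\|_1$ for all $z\in\operatorname{span}(f,\varepsilon)$ and $\beta\in\mathbb R^q$.*

We now fix

$$\eta=\theta^{1/4},\qquad\delta=\eta\gamma. \tag{10}$$

This choice does not involve $\lambda$. Since (G1) and (G3) have the same leading constant, together they determine the direction of the residual.

**Lemma 3.3.** *Assume (G1)–(G3). Suppose $t\ge0$, $u\ne0$ and $\beta\in\mathbb R^q$ satisfy*

$$f+\delta\varepsilon=tu+\sum_j\beta_jx_j,\qquad |x_j^Tu|\le1,\qquad\beta_jx_j^Tu=|\beta_j|\quad(j\le q).$$

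*Put $a=1-\sum_j\beta_j/\sqrt2$ and $z=af+\delta\varepsilon$. Then*

$$\|z\|\ge t\|u\|+(1-\theta)\gamma\sqrt{n/2}\,\|\beta\|_1, \tag{11}$$

$$n\|u\|^2\le2+o(1),\qquad|\varepsilon^Tu|\le(1+o(1))\,\eta\sqrt n\,\|u\|. \tag{12}$$

### 3.2 Matching lower bounds

The main theorem shows that neither part of Theorem 2.6 can be improved, even on trees.

**Theorem 3.4.** *Assume (2), and draw the data from the two-level star with $\delta$ as in (10).*

1. *If $\lambda/\lambda_c\to\alpha<1$, then w.h.p. at least $p^{1-\alpha^2-o(1)}$ rows are saturated.*
2. *If $\lambda\to0$ and $\lambda/\lambda_c\to\infty$, then w.h.p. every quiet leaf $i$ satisfies*

$$\frac{K_i}{n-K_i}\ge(1-o(1))R.$$

Unequal variances let almost all rows be extremal at once. The orders of magnitude do not depend on them.

**Proposition 3.5.** *Assume (2). Each of the following holds for some sequence of positive definite covariance matrices with unit diagonal.*

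1. *If $\lambda/\lambda_c\to\alpha$ with $\alpha^2<c/(3+3c)$, then w.h.p. some row is saturated.*
2. *If $\lambda\to0$ and $\lambda/\lambda_c\to\infty$, then w.h.p. some row has $K_i/(n-K_i)\ge(1-o(1))R$.*

**Comparison to earlier support bounds.** Bickel, Ritov and Tsybakov [6] bound the lasso support by a multiple of the true sparsity, with a factor that depends on eigenvalues of the design. Celentano, Montanari and Wei [7] and Bellec [5] keep the support size away from $n$ for well-conditioned Gaussian designs with $p$ of order $n$. Ali et al. [1] study saturation of the related CONCORD estimator. We know of no earlier matching bounds for (1) over all covariances.

Several ingredients have precedents. The approximation $n-K_i\approx\mu_i$ is the known relation between training error, test error and degrees of freedom [3, 5]. The errors allowed there are of order $\sqrt n$ or more in $n-K_i$, whereas the threshold requires the exact exponent of the event $n-K_i=0$. Lemma 2.2 supplies it through a Kac–Rice computation [2]. Lemma 2.4 combines Gordon's comparison [9], used as in [13], with Maurey's sampling argument, used as in [4]. Property (G1) is a form of Gluskin's theorem [8] with the sharp constant. The description of lasso supports by shifted cones over the faces of a polytope, which we adapt in Appendix D.4, appears in [14].

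## 4 Consequences for the semismooth Newton method

### 4.1 Size of the linear systems

Take $\lambda=A\sqrt{\log p/n}$ with $A>0$ fixed, and assume (2). Then $\lambda/\lambda_c\to\infty$, so the hypotheses of [10, Theorem 3.8] hold w.h.p. in all rows for every $\Sigma\in\mathcal C_p$. The margin can be thin, however. On the star, w.h.p. every quiet leaf has

$$n-K_i=(1+o(1))\,A^2\log p\,\sqrt{\frac{2n}{\log(p/n)}}.$$

A graph with $p-1$ edges thus produces an estimate with $(1-o(1))np$ nonzero entries.

Within the range $\lambda_c\ll\lambda\ll1$, systems of dimension $o(n)$ can be guaranteed at the solution if and only if $R\to0$, that is, $\lambda\gg(\log p/n)^{1/4}$. The criterion is the same for trees as for arbitrary graphs. Below this level, the small systems anticipated in [10, Remark 3.6] require conditions on $\Sigma$ beyond a small number of edges.

### 4.2 Saturated rows

Let $F(\omega,d)=0$ be the KKT equation of [10, (8)]. Explicitly, $F(\omega,d)=(S\omega+d,\ \omega-\operatorname{prox}_h(\omega+d))$, where $h(\omega)=-\log\omega_i+\lambda\|\omega_{-i}\|_1$.

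**Proposition 4.1.** *Let $\Sigma$ be positive definite and let $J$ be the support of $\hat\omega$. The following hold almost surely.*

1. *If the row is saturated, the rank test of [10, Algorithm 1] fails throughout a neighborhood of $(\hat\omega,-S\hat\omega)$.*
2. *Fix $\tau>0$ and put $\omega^+=\operatorname{prox}_{\tau h}(\omega-\tau S\omega)$. If $\omega$ is close enough to $\hat\omega$, then $\omega^+$ has support $J$. If $\omega$ also has support $J$, then*
$$\|\omega^+-\hat\omega\|\ge(1-3\tau\operatorname{tr}S_{JJ})\,\|\omega-\hat\omega\|.$$
3. *Whether or not the row is saturated, $F$ is smooth near its root and has a nonsingular Jacobian there.*

*On the two-level star under (2), w.h.p. the factor in part 2 is $1-O(n/p)$ for all $\tau<2/\|S\|$.*

In a saturated row, a convergent run of the algorithm therefore stops taking Newton steps. On the star, with a fixed step $\tau<2/\|S\|$, each further digit of accuracy eventually costs $\Omega(p/n)$ proximal gradient steps.

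**Remark 4.2.** Part 3 shows how to remove this obstruction. If column $i$ is left out of the rank test, the test passes near the solution, and the full-step Newton iteration is almost surely locally quadratic for each $\lambda>0$. Thus $\lambda_c$ is the exact limit of the hypothesis and the test as stated in [10]. The lower bounds on system size concern the estimator itself and are unaffected by this change.

## 5 Conclusion

For Gaussian data with variances at most one, in the regime (2), two scales govern the worst case of the Newton systems. The rank condition becomes automatic at order $(\log p/n)^{3/4}$, and the systems become small compared with $n$ only beyond order $(\log p/n)^{1/4}$. The customary penalty level lies between the two, and a star attains both limits.

These results are asymptotic and concern the solution, not the iterates that lead to it. We have not determined the exact threshold constant for unit variances, or the worst case over graphs of bounded maximum degree.

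# Appendix

## A Proof of Proposition 2.1

Take $i=1$. We allow any number $N\ge1$ of rows, as Lemma 2.2 requires, and prove $K\le N$.

Since $x_1\ne0$, the function $\|X\omega\|+\|\omega_{-1}\|_1$ is a norm. The objective is therefore coercive and has a minimizer. By strict convexity, all minimizers share $X\omega$ and $\omega_1$. Given $\omega_1$, the remaining coordinates solve a lasso problem. For a design with a density, almost surely the lasso solution is unique and has at most $N$ nonzero entries, for every response and every positive penalty [17, Lemmas 3 and 4]. Multiplying the KKT equations by the coordinates of $\hat\omega$ and summing gives (5).

Fix a set $J\ni1$ with $|J|\le N+1$ and signs $s$ on $J\setminus\{1\}$. The KKT equations on $J$ read

$$X_J^TX_J\omega_J=\psi(\omega_J):=n(1/\omega_1,\,-\lambda s). \tag{13}$$

Their Jacobian is $X_J^TX_J+n\omega_1^{-2}e_1e_1^T$. It is positive definite, because the columns in $J\setminus\{1\}$ are almost surely linearly independent. Hence (13) has at most one solution with $\omega_1>0$. This solution depends only on $X_J$, and its residual $r$ is nonzero. For $j\notin J$, the variable $x_j^Tr$ has a density given $X_J$, so $|x_j^Tr|\ne n\lambda$ almost surely. There are finitely many pairs $(J,s)$. ∎

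## B Proofs of Lemma 2.2 and Corollary 2.3

### B.1 Proof of Lemma 2.2

Take $i=1$. Fix a support $J\ni1$ with $|J|=k+1$ and signs $s$. We compute the density of $P_N$ on this orthant, first for $k\le N$.

**Whitening.** Put $G=X_J\Sigma_{JJ}^{-1/2}$, $w=\Sigma_{JJ}^{1/2}\omega_J$ and $z(w)=\Sigma_{JJ}^{-1/2}\psi(\omega_J)$. The matrix $G$ is standard Gaussian. Let $U$ be the open convex set of $w$ for which $\omega_1>0$, the other signs are $s$, and $\lambda\|\omega_{-1}\|_1<1$. On $U$ we have $w^Tz(w)=T^2\|w\|^2>0$. Equation (13) becomes

$$\Phi(w):=G^TGw-z(w)=0,\qquad D\Phi(w)=G^TG+vv^T,\qquad v=\sqrt n\,\Sigma_{JJ}^{-1/2}e_1/\omega_1 .$$

By Appendix A, $D\Phi$ is almost surely positive definite on $U$. Thus $\Phi$ is a diffeomorphism onto an open set.

**Inactive columns.** Given $X_J$ and a root $w$, the vector $X_{J^c}^Tr$ is Gaussian. Its mean is $\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\psi$. Its covariance is $\|r\|^2=w^Tz(w)$ times the Schur complement of $\Sigma_{JJ}$. The conditional probability of the inequalities in (4) is therefore a function $Q(w)$ that does not depend on $N$.

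**Law of $G^TGw$.** Fix $w$, let $\Pi$ be the orthogonal projector onto $w^\perp$, and put $\zeta=G^TGw/\|Gw\|$. The matrix $G\Pi$ is independent of $Gw$. Splitting $\mathbb R^N$ along $Gw$ therefore gives

$$G^TG=\zeta\zeta^T+Z^TZ.$$

Here $\zeta^Tw/\|w\|\sim\chi_N$, $\Pi\zeta\sim N(0,\Pi)$, and $Z$ has $N-1$ independent $N(0,\Pi)$ rows. These three are independent.

We have $G^TGw=(\zeta^Tw)\zeta$. The map $\zeta\mapsto(\zeta^Tw)\zeta$ is a diffeomorphism of the half-space $\zeta^Tw>0$ that does not depend on $N$. At the value $z(w)$ we have $\zeta^Tw/\|w\|=T$. Hence the density $\pi_w$ of $G^TGw$ satisfies

$$\pi_w(z(w))=c_NT^{N-1}\times(\text{a factor free of }N),\qquad c_N=\frac1{2^{N/2-1}\Gamma(N/2)}. \tag{14}$$

**Expected determinant.** Put $M=\zeta\zeta^T+vv^T$ and write $\det(M+x\Pi)=\sum_la_lx^l$. By the Cauchy–Binet formula, $a_l\ge0$. Since $M$ has rank at most two and $\Pi$ has rank $k$, only $l\in\{k-1,k\}$ can occur.

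For $\xi\sim N(0,\Pi)$ and any fixed $A$, the rank-one update formula gives $E\det(A+\xi\xi^T)=(1+\partial_x)\det(A+x\Pi)|_{x=0}$, as in [12]. Applying this to each row of $Z$ yields

$$E[\det D\Phi(w)\mid\zeta]=\sum_la_l\frac{(N-1)!}{(N-1-l)!}, \tag{15}$$

where terms with $l\ge N$ are zero.

**Density of the root.** Let $\varphi\ge0$ be continuous with compact support in $U$, and set $\varphi(\Phi^{-1}(y))=0$ for $y\notin\Phi(U)$. Change of variables and Fubini's theorem give, for almost every $y$,

$$E\,\varphi(\Phi^{-1}(y))=\int_U\varphi(w)\,\pi_w(z(w)+y)\,E[\det D\Phi(w)\mid G^TGw=z(w)+y]\,dw.$$

The left side is continuous in $y$ by bounded convergence. The right side is continuous near $y=0$ by the explicit law of $\zeta$ and (15). The identity therefore holds at $y=0$.

Including the factor $Q$, the density of $P_N$ on the orthant, in the variable $w$, is

$$\Xi(w)\sum_{l\in\{k-1,k\},\ l\ge0}a_l(w)\,b_{N,l},\qquad b_{N,l}=c_NT^{N-1}\frac{(N-1)!}{(N-1-l)!}, \tag{16}$$

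where $\Xi\ge0$ and $a_l\ge0$ do not depend on $N$. If $k>N$, the orthant has probability zero and (16) vanishes. So (16) holds for all $k$.

**Comparison.** Put $\kappa_N=Nc_{N+1}/c_N$. Then $\kappa_N=N/E\chi_N=E\chi_{N+1}$, which lies in $[\sqrt N,\sqrt{N+1}]$ by Jensen's inequality. For every $l\ge0$,

$$\kappa_NT\,b_{N,l}=(N-l)\,b_{N+1,l}.$$

In (16) we have $N-k\le N-l\le N+1-k$. Integrating over $B$ and summing over the orthants proves (6). ∎

### B.2 Proof of Corollary 2.3

Let $a\ge0$ and $B=\{n-K\le a,\ \sqrt nT\ge\nu\}$. For $N\ge n$ we have $\kappa_N\ge\sqrt n$, so the second inequality in (6) gives

$$\nu P_N(B)\le(a+N+1-n)P_{N+1}(B).$$

Iterating $t$ times yields $P_n(B)\le\prod_{j=1}^t(a+j)/\nu$.

For (7), take $a=0$ and $t=\lfloor\nu\rfloor$, and use $t!\le e\sqrt t\,(t/e)^t$. For the first bound in (8), take $a=\nu-2t$, so that the product is at most $(1-t/\nu)^t$. If $\nu-2t<0$, the event has probability zero.

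Now let $B=\{n-K\ge\nu+2t,\ \sqrt nT\le\nu\}$. We may assume $\nu+2t\le n$. For $n-t\le N<n$ we have $\kappa_N\le\sqrt n$, and $N-K\ge\nu+t$ on $B$. The first inequality in (6) gives $(\nu+t)P_{N+1}(B)\le\nu P_N(B)$. Hence $P_n(B)\le(\nu/(\nu+t))^t\le e^{-t^2/(\nu+t)}$. ∎

## C Proof of Theorem 2.6

### C.1 Proof of Lemma 2.4

We use the following form of Gordon's inequality [9], [16, Theorem 3(i)]. Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^n$ have independent standard normal entries. For a continuous function $\phi$ on a compact set $W\subset\mathbb R^p$,

$$P\Big\{\min_{W}\big(\|Gw\|+\phi(w)\big)<0\Big\}\le2P\Big\{\min_W\big(\|h\|\|w\|+g^Tw+\phi(w)\big)<0\Big\}. \tag{17}$$

Let $a_1,\dots,a_p$ be the columns of $\Sigma^{1/2}$, so that $\|a_j\|\le1$. Put

$$\Lambda=\sqrt{m+2}+\sqrt{2\log\tbinom p{m+2}+2\log p},\qquad\gamma'=\frac{\Lambda+2\sqrt{\log p}}{\sqrt{mn}}=(1+o(1))\gamma_m .$$

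By Gaussian concentration and a union bound, with probability at least $1-1/p$ the projection of $g$ onto the span of any $m+2$ of the $a_j$ has norm at most $\Lambda$. With probability at least $1-1/p$, also $\|h\|\ge\sqrt n-2\sqrt{\log p}$. Assume both events.

Given $\omega$ and $I$, put $w=\Sigma^{1/2}\omega$, $B=\|\omega_{-I}\|_1$ and $V=B^2-\|\omega_{-I}\|_\Sigma^2$. Let $Y_1,\dots,Y_m$ be independent, each equal to $B\operatorname{sign}(\omega_j)a_j$ with probability $|\omega_j|/B$ for $j\notin I$. If $B=0$, take them to be zero. The vector

$$\tilde w=\sum_{j\in I}\omega_ja_j+\frac1m\sum_{l=1}^mY_l$$

lies in the span of at most $m+2$ columns. It has mean $w$ and satisfies $E\|\tilde w-w\|^2\le V/m$. Averaging over the $Y_l$ gives

$$-g^Tw\le\Lambda\,E\|\tilde w\|\le\Lambda\big(\|w\|+\sqrt{V/m}\big).$$

Consequently

$$\|h\|\|w\|+g^Tw\ge\sqrt n\,\big[(1-\gamma'\sqrt m)\|w\|-\gamma'\sqrt V\big].$$

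Apply (17) on the unit sphere, with $-\phi$ equal to the maximum over $I$ of the right side. Since $X=G\Sigma^{1/2}$ in law and (9) is homogeneous, the lemma follows. ∎

### C.2 Proof of Proposition 2.5

W.h.p. (9) holds and $S_{ii}\le(1+o(1))\Sigma_{ii}$ for all $i$. For the minimizer of row $i$, write

$$s=\|\hat\omega\|_S,\quad v=\|\hat\omega\|_\Sigma,\quad B=\|\hat\omega_{-i}\|_1,\quad b=\|\hat\omega_{-i}\|_\Sigma .$$

By (5), $s\le1$ and $B\le1/\lambda$. Inequality (9) gives

$$(1-\gamma'\sqrt m)\,v\le s+\gamma'\sqrt{B^2-b^2}. \tag{18}$$

In particular, $v\le2(1+\gamma'/\lambda)$ for large $n$.

The diagonal KKT equation, the Cauchy–Schwarz inequality and the triangle inequality give

$$1=\hat\omega_i(S\hat\omega)_i\le\hat\omega_i\sqrt{S_{ii}}\,s\le(1+o(1))(b+v)\,s.$$

Moreover, using $2/\lambda\le\sqrt m+1/(\lambda^2\sqrt m)$,

$$(b+v)\sqrt{B^2-b^2}\le\frac{B^2}2+vB\le\frac1{2\lambda^2}+\frac2\lambda+\frac{2\gamma'}{\lambda^2}\le\frac{1+o(1)}{2\lambda^2}+\sqrt m .$$

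Divide (18) by $(1-\gamma'\sqrt m)s$ and insert these two bounds. Since $n/\mu_i=v/s$ and $\gamma'\sqrt m\to0$, the claim follows. ∎

### C.3 Proof of Theorem 2.6

*Part 1.* Take $m=\lceil m_0/\log m_0\rceil$ with $m_0=n/\log p$. Then $\log(n/m)=o(\log p)$. By (2), $\log(p/n)\ge\frac c{1+c}\log p$, so $\gamma_m\sim\gamma$. Proposition 2.5 shows that w.h.p. all $\mu_i\ge\nu$, for some $\nu=(1-o(1))\,n/(1+R)$.

If $0<\alpha<\infty$, then $R\to\infty$ and $\nu=(\alpha^2+o(1))\log p$. By (7), the expected number of saturated rows with $\mu_i\ge\nu$ is at most $p^{1-\alpha^2+o(1)}$. Markov's inequality gives both assertions. If $\alpha=\infty$, then $\nu/\log p\to\infty$ and this expectation tends to zero. The case $\alpha=0$ is trivial.

*Part 2.* We first convert bounds on $\mu_i$ into bounds on $K_i$. Let $R'\asymp R$ be deterministic, and put $\nu=n/(1+R')$ and $t=\lceil2\sqrt{\nu\log p}\rceil$.

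Since $\lambda/\lambda_c\to\infty$, we have $\nu/\log p\to\infty$, and hence $t=o(\nu)$. Since $\lambda\to0$, the quantity $n-\nu\asymp\min\{n,\ \lambda^{-2}\sqrt{n\log p}\}$ is also of larger order than $t$. Both bounds in (8) are eventually at most $p^{-2}$. As $(n-\nu)/\nu=R'$, w.h.p. every row satisfies

$$\frac n{\mu_i}\le1+R'\ \Rightarrow\ \frac{K_i}{n-K_i}\le(1+o(1))R',\qquad\frac n{\mu_i}\ge1+R'\ \Rightarrow\ \frac{K_i}{n-K_i}\ge(1-o(1))R'. \tag{19}$$

Now take $m=\lceil m_0/\log m_0\rceil$ with $m_0=\min\{n/\log p,\ \lambda^{-4}\}$. Then $\sqrt m=o(\lambda^{-2})$. Proposition 2.5 gives the first premise in (19) with $R'=(1+o(1))(\gamma_m/\gamma)R$. Under (2), $\gamma_m\asymp\gamma$. If $\log(1+n\lambda^4)=o(\log p)$, then $\log(n/m)=o(\log p)$ and $\gamma_m\sim\gamma$. ∎

## D Proofs of Theorem 3.4 and Proposition 3.5

### D.1 Proof of Lemma 3.2

The singular values of a standard Gaussian $n\times2$ matrix lie within $\sqrt2+2\sqrt{\log p}$ of $\sqrt n$, except with probability $2p^{-2}$. A union bound gives (G2).

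It suffices to prove (G1) and (G3) for each fixed $\theta\in(0,1)$, since we may then let $\theta$ tend to zero slowly.

For (G3), apply Lemma 2.4 with identity covariance to the $p$ vectors of observations of $Z_0,\dots,Z_{p-1}$. Choose $m$ as in part 1 of Appendix C.3, and let $I$ index $f$ and $\varepsilon$. For $z=af+b\varepsilon$ this gives

$$\Big\|z-\sum_j\beta_jg_j\Big\|\ge(1-o(1))\sqrt{n(a^2+b^2)}-(1+o(1))\gamma\sqrt n\,\|\beta\|_1 .$$

Together with (G2), it implies (G3).

For (G1), put $\rho=(1-\theta)\sqrt{2\log(p/n)}$. If (G1) fails, some facet of $\operatorname{conv}\{g_j\}$ has an outward unit normal $u$ with $g_j^Tu<\rho$ for all $j$. The $n$ vertices of this facet determine $u$ up to sign, and the other $q-n$ points are independent of them. The probability of failure is thus at most

$$2\binom qn\exp\{-(q-n)P(Z_0>\rho)\}\le2\exp\big\{n\log p-n(p/n)^{1-(1-\theta)^2-o(1)}\big\}.$$

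This tends to zero because $p/n\ge p^{c/(1+c)}$. ∎

### D.2 Proof of Lemma 3.3

We have $z=tu+\sum_j\beta_jg_j/\sqrt2$. If $\beta_j>0$, then $j$ maximizes $x_j^Tu$ and hence $g_j^Tu$. If $\beta_j<0$, it minimizes both. With $\hat u=u/\|u\|$, property (G1) applied to $\pm u$ gives

$$\hat u^Tz\ge t\|u\|+(1-\theta)\gamma\sqrt{n/2}\,\|\beta\|_1 .$$

This proves (11).

Put $H=t\|u\|+\gamma\sqrt{n/2}\,\|\beta\|_1$, which is positive because $f+\delta\varepsilon\ne0$. The last display and (G3) give

$$\|z\|\ge\hat u^Tz\ge(1-\theta)H\ge(1-\theta)^2\|z\|.$$

Therefore $z\ne0$ and

$$\big\|\hat u-z/\|z\|\big\|\le2\sqrt\theta=o(\eta). \tag{20}$$

By (G2), $|a|\sqrt n\le(1+o(1))\|z\|$. Since $1\le|a|+\|\beta\|_1/\sqrt2$ and $\delta=\eta\gamma$,

$$\delta\sqrt n\le\eta\,(\gamma|a|\sqrt n+H)\le(1+o(1))\,\eta\|z\|. \tag{21}$$

Thus $\|z-af\|=\delta\|\varepsilon\|=o(\|z\|)$. With (20), this shows that $|f^T\hat u|\ge(1-o(1))\sqrt n$. By (G1), some $g_j^Tu$ has the same sign as $f^Tu$, so $|f^Tu|\le\sqrt2\,|x_j^Tu|\le\sqrt2$. The first bound in (12) follows.

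Finally, (G2) gives $|f^T\varepsilon|=O(\gamma n)$. By (21) and $\gamma=o(\eta)$,

$$|\varepsilon^Tz|\le|a||f^T\varepsilon|+\delta\|\varepsilon\|^2\le(1+o(1))\,\eta\sqrt n\,\|z\|.$$

Combining this with (20) proves the second bound in (12). ∎

### D.3 Proof of Theorem 3.4, part 2

Fix a quiet leaf, with column $y/2$ where $y=f+\delta\varepsilon$. Consider the *reduced problem*, namely (1) with $y$ as the unpenalized column and the loud columns as the only others. Write its coefficients as $\omega_0(1,-\beta)$ with $\omega_0>0$, and its residual as $n\lambda u$. Its KKT conditions are

$$\omega_0\Big(y-\sum_j\beta_jx_j\Big)=n\lambda u,\qquad\lambda\omega_0\,y^Tu=1,\qquad|x_j^Tu|\le1,\qquad\beta_jx_j^Tu=|\beta_j|. \tag{22}$$

On the event of Lemma 3.2, the center and all quiet columns have norm at most $(1/2+o(1))\sqrt n$. If $n\|u\|^2\le3$, each such column $x$ has $|x^Tu|\le\sqrt3/2+o(1)<1$. In that case the reduced solution also solves the full problem, with diagonal entry $2\omega_0$ and zeros on the omitted columns.

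Lemma 3.3 applies to (22) with $t=n\lambda/\omega_0$. So the reduced solution is indeed the full one, and

$$s:=\|\hat\omega\|_S=\lambda\sqrt n\,\|u\|\le(\sqrt2+o(1))\lambda .$$

By (5), $\omega_0\|\beta\|_1=(1-s^2)/\lambda$. Also $\|\hat\omega\|_\Sigma^2=\omega_0^2(a^2+\delta^2+\|\beta\|^2/2)$. Using (G2) and (11),

$$\frac n{\mu_i}=\frac{\|\hat\omega\|_\Sigma}{s}\ge(1-C\gamma)\frac{\omega_0\|z\|}{s\sqrt n}\ge(1-C\gamma)\Big(1+\frac{(1-\theta)\gamma(1-s^2)}{\sqrt2\,\lambda s}\Big)\ge1+(1-o(1))R.$$

The last step uses $s\to0$ and $\gamma=o(R)$, both of which follow from $\lambda\to0$. This holds for all quiet leaves at once. The second implication in (19) completes the proof. ∎

### D.4 Proof of Theorem 3.4, part 1

For now assume only that $\lambda=O(\lambda_c)$. Condition on $f,g_1,\dots,g_q$. Call $y\in\mathbb R^n$ *saturating* if (22) has a solution with $\|\beta\|_0=n$ and $n\|u\|^2\le3$. We claim that, w.h.p. over the conditioning,

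$$P\big(f+\delta\varepsilon\text{ is saturating}\mid f,g_1,\dots,g_q\big)\ge\tfrac12\exp\{-(1+o(1))\,n/R\}. \tag{23}$$

**Cones over facets.** The polytope $\operatorname{conv}\{\pm x_j\}$ is almost surely simplicial, with the origin in its interior. Almost every $y_0$ lies in the open cone over a unique facet. Then $y_0=\sum_j\beta_jx_j$ with exactly $n$ nonzero coefficients. Let $u$ be the normal of this facet, scaled so that $u^Tx=1$ on it. It satisfies $|x_j^Tu|\le1$ and $\beta_jx_j^Tu=|\beta_j|$.

Let $\mathcal G$ be the set of such points $y_0=f+\delta\varepsilon$ for which (G1)–(G3) hold. By Lemma 3.2 and Markov's inequality, w.h.p. $\mathcal G$ has conditional probability at least $1/2$. On $\mathcal G$, Lemma 3.3 applies with $t=0$. In particular, $n\|u\|^2\le3$ for large $n$, and $n\lambda^2\|u\|^2\to0$.

**Shifting the cones.** For $y_0\in\mathcal G$ define

$$\Psi(y_0)=(I-n\lambda^2uu^T)^{-1}y_0=y_0+\Delta,\qquad\Delta=\frac{n\lambda^2\,u^Ty_0}{1-n\lambda^2\|u\|^2}\,u .$$

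Put $y=\Psi(y_0)$. Then $y-y_0=n\lambda^2(u^Ty)u$, and $u^Ty>0$ because $u^Ty_0=\|\beta\|_1>0$. So (22) holds with $\omega_0=1/(\lambda u^Ty)$, and $y$ is saturating.

The map $\Psi$ is injective. Indeed, $y$ determines $\omega_0$ and the residual of the reduced problem by strict convexity, and $y_0=y-n\lambda u/\omega_0$. On each cone, $\Psi$ is the restriction of a linear map with determinant at least one.

**Cost of the shift.** The density of $N(f,\delta^2I)$ at $\Psi(y_0)$, divided by its density at $y_0$, is

$$\exp\Big\{-\frac{\Delta^T\varepsilon}{\delta}-\frac{\|\Delta\|^2}{2\delta^2}\Big\}.$$

By (G2) and (12), $\|\Delta\|\le(2+o(1))\lambda^2\sqrt n$. Equivalently, $\|\Delta\|/\delta\le(1+o(1))\sqrt n/(\eta R)$. Since $\Delta$ is parallel to $u$, the second bound in (12) gives

$$\frac{|\Delta^T\varepsilon|}\delta\le(1+o(1))\frac nR .$$

The assumption $\lambda=O(\lambda_c)$ implies $1/R=O(\gamma^2)$, while $\eta^2\ge\sqrt\gamma$. Hence $\eta^2R\to\infty$, and $\|\Delta\|^2/\delta^2=o(n/R)$. Integrating the density over $\Psi(\mathcal G)$ by change of variables proves (23).

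**Counting rows.** Now let $\lambda/\lambda_c\to\alpha<1$, so that $n/R=(\alpha^2+o(1))\log p$. The $(1-o(1))p$ quiet leaves are conditionally independent and identically distributed. By (23), the number of saturating ones is binomial with mean at least $p^{1-\alpha^2-o(1)}\to\infty$. W.h.p. it exceeds half its mean. On the event of Lemma 3.2, each of them gives a saturated row of the full problem, by the argument following (22). ∎

### D.5 Proof of Proposition 3.5

For an integer $p'$, form a *block* from the two-level star in dimension $p'$. Keep its loud leaves and one quiet leaf, and rescale that leaf to unit variance. Rescaling the unpenalized column of (1) changes only the diagonal entry of the solution, and leaves $K_i$ and $\mu_i$ unchanged. Take $k=\lfloor p/p'\rfloor$ independent blocks, and add independent standard normal variables to reach dimension $p$.

Let $u$ be the vector in (22) for the quiet leaf of a block. A column $x$ outside the block is independent of $u$. If $n\|u\|^2\le3$, then $P(|x^Tu|>1\mid u)\le2e^{-n/6}$. Since $p^2e^{-n/6}\to0$, w.h.p. every reduced solution with $n\|u\|^2\le3$ also solves the full problem.

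For part 2, take $p'=p$ and repeat Appendix D.3.

For part 1, take $p'=\lceil\sqrt{np}\rceil$. This satisfies (2) with $c/2$ in place of $c$, and $\log(p'/n)\sim\frac12\log(p/n)$. By (23) in dimension $p'$, the blocks independently have a saturating leaf with probability at least $p^{-\sqrt2\alpha^2-o(1)}$. There are $k\ge p^{c/(2+2c)-o(1)}$ blocks, and $\sqrt2\alpha^2<c/(2+2c)$. Hence w.h.p. at least one block has a saturating leaf. ∎

## E Proof of Proposition 4.1

Take $i=1$ and put $\hat d=-S\hat\omega$. By Proposition 2.1, for every $\tau>0$ we have $|\hat\omega_j+\tau\hat d_j|>\tau\lambda$ on $J\setminus\{1\}$ and $|\hat\omega_j+\tau\hat d_j|<\tau\lambda$ outside $J$. These strict inequalities persist nearby.

*Part 1.* The test examines column 1 together with the columns $j$ for which $|\omega_j+d_j|\ge\lambda$. Near the solution of a saturated row, these are $n+1$ vectors in $\mathbb R^n$.

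*Part 2.* The strict inequalities show that $\omega^+$ has the support and signs of $\hat\omega$. Its first coordinate satisfies $\omega_1^+-\tau/\omega_1^+=(\omega-\tau S\omega)_1$, and $\hat\omega$ is a fixed point. If $\omega$ has support $J$, subtraction gives

$$(\omega^+-\hat\omega)_J=D\,(I-\tau S_{JJ})(\omega-\hat\omega)_J,\qquad D=\operatorname{diag}\Big(\frac1{1+\tau/(\omega_1^+\hat\omega_1)},1,\dots,1\Big).$$

We have $1/\hat\omega_1=(S\hat\omega)_1\le\sqrt{S_{11}}$ by (5), and $\omega_1^+\ge\hat\omega_1/2$ near the solution. The least singular value of $D$ is thus at least $1-2\tau S_{11}$. That of $I-\tau S_{JJ}$ is at least $1-\tau\operatorname{tr}S_{JJ}$. This proves the inequality, which is trivial when its factor is negative.

*Part 3.* The strict inequalities make $F$ smooth near its root. A vector $(v_\omega,v_d)$ in the kernel of its Jacobian satisfies

$$v_d=-Sv_\omega,\qquad v_{\omega,j}=0\ \ (j\notin J),\qquad v_{d,j}=0\ \ (j\in J\setminus\{1\}),\qquad v_{d,1}=v_{\omega,1}/\hat\omega_1^2 .$$

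Hence $(S_{JJ}+\hat\omega_1^{-2}e_1e_1^T)v_{\omega,J}=0$. This matrix is positive definite by Appendix A, so the vector is zero.

*The star.* W.h.p. all diagonal entries of $S$ are at most 2, so $\operatorname{tr}S_{JJ}\le2(n+1)$. By (G2), every quiet column has inner product $(1/2+o(1))n$ with $f$. Therefore

$$\|S\|\ge\frac{\|X^Tf\|^2}{n\|f\|^2}\ge\Big(\frac14-o(1)\Big)p,$$

and $\tau\operatorname{tr}S_{JJ}=O(n/p)$ whenever $\tau<2/\|S\|$. ∎
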